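# Estimating the Transductive Excess Risk from Data: A Sharp Threshold at Equal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive learning, a predictor is compared with the best hypothesis on a given unlabeled test set. Existing data-dependent results estimate a complexity bound on this excess risk, and that bound can be far from the truth. We ask whether the excess risk itself can be estimated from $m$ held-out labels when there are $u$ test points. If $m>u$, it can, for every bounded loss and every hypothesis class. The largest excess risk over $J\approx\delta^{-(m+u)/(m-u)}$ random $u$-subsets of the labeled points, plus $O(\log J/u)$, is an upper bound with probability $1-\delta$. After this shift, its tail is at most $J$ times the true tail. The exponent is optimal among all estimators, and no comparable estimator exists when $m\le u$. We also determine the least possible additive error exactly, for all $m$, $u$ and $\delta$. The main tool is a sharp reverse hypercontractive inequality for sampling without replacement.

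## 1 Introduction

Transductive learning splits a fixed finite population at random into labeled points and test points [Vapnik, 1998]. The excess risk of a predictor is the amount by which its test error exceeds the smallest test error in the hypothesis class. Localized complexities give fast rates for this quantity [Tolstikhin *et al.*, 2014; Zhu *et al.*, 2025; Yang, 2026].

These rates involve unknown properties of the population. [Zhu *et al.*, 2025] address this in their Theorems 6 and 11, where the effective loss and the optimal variance are replaced by empirical versions. What is estimated is still an upper bound. It needs a surrogate function for the uniform error, and it can be of constant order when the excess risk is zero.

In this paper, we ask whether the labeled data can estimate the excess risk itself. We want a bound that is always valid and that is, on every population, about as small as the true tail of the excess risk allows. In the inductive setting, sharp bounds cannot in general be recovered from data [Bartlett *et al.*, 2010]. A finite test set offers a possibility that induction lacks, since subsets of the labeled points can imitate it. However, when $m=2u$, there are only two disjoint imitations. We show that overlapping ones suffice at every confidence level.

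Our contributions are as follows.

1. We prove a fully empirical concentration inequality for every bounded-difference statistic of the test set. It involves no variance or complexity term.
2. For $m>u$, we obtain an estimator of the excess risk that inherits every valid tail bound. It needs no entropy condition, Bernstein condition or surrogate function.
3. We prove lower bounds for arbitrary estimators. They show that the exponent $(m+u)/(m-u)$ and the threshold $m=u$ are sharp, and they identify the least additive error exactly.

## 2 Related Work

Concentration inequalities for suprema under sampling without replacement were developed by [Tolstikhin *et al.*, 2014]. [Zhu *et al.*, 2025] combined them with the peeling method of [Xu and Zeevi, 2024]. Under a Bernstein condition, [Yang, 2026] obtained transductive bounds with the same fixed-point and confidence terms as inductive ones. These results, like the data-dependent inductive bounds of [Koltchinskii, 2006], do not guarantee that the bound is close to the excess risk on the given population.

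Subsampling is classical, and its general validity theorem is asymptotic and takes $u/m\to0$ [Politis and Romano, 1994]. Independent batches were used to bound optimality gaps by [Mak *et al.*, 1999]. Conformal prediction with disjoint batches needs $m\ge u(1/\delta-1)$, and [Lee *et al.*, 2024] remove this requirement for monotone functions of real-valued scores. [Maurer and Pontil, 2018] prove empirical Bernstein inequalities for statistics whose mixed second differences are $O(u^{-2})$. The excess risk is a supremum of averages and in general has neither structure.

Our proofs use several earlier ideas. Reverse hypercontractivity is due to [Borell, 1982], and its derivation from modified log-Sobolev inequalities to [Mossel *et al.*, 2013]. Restricting such inequalities to functions with Lipschitz logarithm comes from [Bobkov and Ledoux, 1997]. Our entropy recursion follows [Lee and Yau, 1998; Gao and Quastel, 2003]. That a gap between two sampling rates yields dimension-free concentration appears, for product measures, in Section 2.3 of [Talagrand, 1995]. Our exact result uses the complete intersection theorem of [Ahlswede and Khachatrian, 1997].

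## 3 Preliminaries

### 3.1 Notations

The population consists of points $\mathbf z_i=(\mathbf x_i,y_i)$, $i\in[N]$, where $N=m+u$ and $m,u\ge1$. Let $\Omega_k$ be the family of $k$-subsets of $[N]$, with the uniform measure. The labeled set $S$ is uniform in $\Omega_m$, and the test set is $T=[N]\setminus S$. For a class $\mathcal W$, a bounded loss $\ell$ and a nonempty $A\subseteq[N]$, put
$$R_A(\mathbf w)=\frac1{|A|}\sum_{i\in A}\ell(\mathbf w;\mathbf z_i),\qquad \mathcal E_A(\mathbf w)=R_A(\mathbf w)-\inf_{\mathbf w'\in\mathcal W}R_A(\mathbf w').$$

A *problem* is a triple $(\mathcal W,\ell,\mathbf w_0)$, where $\mathbf w_0\in\mathcal W$ is the hypothesis to be assessed. Its excess risk is $\mathcal E_u=\mathcal E_T(\mathbf w_0)$. The problem has *width* $b>0$ if each function $\ell(\mathbf w_0;\cdot)-\ell(\mathbf w;\cdot)$ takes values in an interval of length $b$. If $|\ell|\le B$, one can take $b=4B$.

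The hypothesis $\mathbf w_0$ may be trained by any algorithm on an auxiliary labeled set removed beforehand, together with the pooled inputs. We condition on that set, and $N$ counts the remaining points. Hypotheses that also depend on $S$ are covered by Theorem 3(b).

A function $g$ on $\Omega_k$ is *$c$-Lipschitz* if $|g(A)-g(A')|\le c|A\setminus A'|$. For $h>0$ and real $q$, write $\|h\|_q=(\mathbb Eh^q)^{1/q}$, with $\|h\|_0=\exp\mathbb E\log h$. Logarithms are natural.

### 3.2 Estimators of the Excess Risk

**Definition 1.** *Let $\widehat{\mathcal E}$ be a possibly randomized function of the inputs, the set $S$ and the labels in $S$. It is a $(\delta,J,s)$-estimator if, for every population,*
$$\mathbb P(\mathcal E_u>\widehat{\mathcal E})\le\delta,\tag{1}$$
$$\mathbb P(\widehat{\mathcal E}>t+s)\le J\,\mathbb P(\mathcal E_u>t)\quad\text{for all }t\in\mathbb R.\tag{2}$$
*We call $J$ the inflation and $s$ the slack.*

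Condition (1) is validity and condition (2) is tightness. If $\mathcal E_u\le t$ with probability $1-\delta/J$, then (2) gives $\widehat{\mathcal E}\le t+s$ with probability $1-\delta$. We seek an inflation that does not grow with the sample sizes and a slack of order $1/u$, so that fast rates are preserved.

## 4 Upper Bounds for Subsampling

We first state the concentration results and then apply them to the excess risk. All proofs are in the Appendix.

### 4.1 An Empirical Concentration Inequality

For $u<m$ and a function $h$ on $\Omega_u$, let $Kh(S)$ be the average of $h$ over the $u$-subsets of $S\in\Omega_m$.

**Theorem 1** (Reverse hypercontractivity without replacement)**.** *Let $u<m$, $\varepsilon\in(0,1)$ and $\varrho=(u/m)^{1-\varepsilon}$. If $h:\Omega_u\to(0,\infty)$ and $\log h$ is $(\varepsilon/40)$-Lipschitz, then*
$$\|Kh\|_{1-1/\varrho}\ \ge\ \|h\|_{1-\varrho}.$$

**Remark 1.** The index on the left is negative, so the theorem says that $Kh$ is rarely small. Some restriction on $h$ is necessary: if $h(A)$ tends to $\mathbf 1\{1\in A\}$, the left side tends to zero and the right side does not. Moreover, $\varrho$ cannot be taken below $u/m$. To see this, take $h(A)=1+\eta(\mathbf 1\{1\in A\}-u/N)$, for which $\operatorname{Var}(Kh)=(u/m)^2\operatorname{Var}(h)$, and expand both sides as $\eta\to0$.

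Given $\delta,\varepsilon\in(0,1)$, set
$$\gamma=\frac{m+u}{(1-\varepsilon)(m-u)},\qquad M=2\Big(\frac3\delta\Big)^{\gamma},\qquad J=\Big\lceil M\log\frac3\delta\Big\rceil.\tag{3}$$
Given $S$, let $T_1,\dots,T_J$ be independent uniform $u$-subsets of $S$.

**Theorem 2** (Empirical bounded-difference inequality)**.** *Let $u<m$ and let $g$ be $c$-Lipschitz on $\Omega_u$, where $c>0$. Put $s=40c\,\varepsilon^{-1}\log M$ and $\widehat g=\max_{j\le J}g(T_j)+s$. Then*
$$\mathbb P\big(g(T)>\widehat g\big)\le\delta,\qquad \mathbb P(\widehat g>t+s)\le J\,\mathbb P\big(g(T)>t\big)\quad\text{for all }t.$$

**Remark 2.** The bound $\widehat g$ is observable whenever $g(A)$ depends only on the points in $A$. For $m\ge2u$ and fixed $\varepsilon$, its slack is $O(c\log(2/\delta))$. The usual bounded-difference inequality has the deviation term $c\sqrt{u\log(1/\delta)}$ under the same assumption. By conditioning on the pooled sample, Theorem 2 also holds for every symmetric bounded-difference statistic of exchangeable data. It needs neither the weak interactions of [Maurer and Pontil, 2018] nor the monotonicity of [Lee *et al.*, 2024].

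### 4.2 Estimating the Excess Risk

**Theorem 3.** *Let $u<m$ and use the parameters in (3).*

*(a) For every problem of width $b$, the statistic*
$$\widehat{\mathcal E}=\max_{j\le J}\mathcal E_{T_j}(\mathbf w_0)+s,\qquad s=\frac{40\,b\log M}{\varepsilon u},$$
*is a $(\delta,J,s)$-estimator.*

*(b) Suppose $|\ell|\le B$, and let $\pi:\mathcal W\to[0,\infty)$ be chosen before the split. Form $\widehat g$ and $s$ as in Theorem 2, with $g(A)=\sup_{\mathbf w}\{\mathcal E_A(\mathbf w)-\pi(\mathbf w)\}$ and $c=4B/u$. With probability at least $1-\delta$,*
$$\mathcal E_T(\mathbf w)\le\pi(\mathbf w)+\widehat g\quad\text{for all }\mathbf w\in\mathcal W.$$
*Moreover, $\mathbb P(\widehat g>t+s)\le J\,\mathbb P(\exists\mathbf w:\mathcal E_T(\mathbf w)>\pi(\mathbf w)+t)$ for all $t$.*

**Remark 3.** The estimator in (a) costs $J$ empirical risk minimizations. Suppose $m\ge2u$ and $\varepsilon=1/2$. If any argument gives $\mathbb P(\mathcal E_u>r(x))\le e^{-x}$ for a nondecreasing function $r$ and all $x>0$, then, with probability at least $1-2\delta$,
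$$\mathcal E_u\le\widehat{\mathcal E}\le r\Big(C\log\frac2\delta\Big)+\frac{Cb}{u}\log\frac2\delta,$$
where $C$ is an absolute constant. Thus one statistic attains every valid loss-dependent, variance-dependent or localized rate, without knowing which assumptions hold. Conditions (1) and (2) survive averaging over the auxiliary set, so this also applies to tail bounds for a learning algorithm.

In (b), $\pi$ can be a multiple of the excess risk on the auxiliary set. This gives a uniform localized bound without peeling.

**Remark 4.** The gain over fixed-point bounds can be from constant order to $O(1/u)$. The following example is in the spirit of [Koltchinskii, 2006; Bartlett *et al.*, 2010]. Let the labels be distinct, let $\ell(\mathbf w_0;\cdot)=0$, and for every set $L$ of labels include a hypothesis with loss $1/N+\mathbf 1\{y\in L\}$. Empirical risk minimization always returns $\mathbf w_0$, and $\widehat{\mathcal E}=s$.

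Now take $L$ to be the set of test labels. Its excess loss has second moment at most $4u/N$, and its population mean exceeds its training mean by $u/N$. Every surrogate function of [Zhu *et al.*, 2025] therefore satisfies $\psi_m(4u/N;\delta)\ge u/N$. The fixed point in their Theorem 3 is then of constant order when $m=2u$.

When the test set is large, smaller subsamples still give a valid bound.

**Theorem 4** (Arbitrary test sizes)**.** *Let $m,u$ be arbitrary, and let $1\le v\le u$ with $v<m$. Form $\widehat{\mathcal E}$, $J$ and $s$ as in Theorem 3(a), with $(u,\delta)$ replaced by $(v,\delta/56)$. For $A$ uniform in $\Omega_v$,*
$$\mathbb P\big(\mathcal E_u>\widehat{\mathcal E}+b/v\big)\le\delta,\qquad \mathbb P(\widehat{\mathcal E}>t+s)\le J\,\mathbb P\big(\mathcal E_A(\mathbf w_0)>t\big)\quad\text{for all }t.$$

Tightness is now relative to a test set of size $v$. The next section shows that some such concession is necessary when $u\ge m$.

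## 5 Lower Bounds for Arbitrary Estimators

We begin with the inflation. Let $\overline\Phi$ be the standard normal tail function.

**Theorem 5** (Optimal inflation)**.** *Consider labels in $\{-1,1\}$ and two hypotheses, with $\ell(\mathbf w_0;\mathbf z)=y$ and $\ell(\mathbf w_1;\mathbf z)=0$. Fix $\delta\in(0,1/4)$ and $J<\infty$. Let $m,u\to\infty$ with $u/m\to\rho\in(0,\infty)$, and suppose that $(\delta,J,s)$-estimators exist along this sequence with $s=o(u^{-1/2})$. Then $\rho<1$ and*
$$J\ge\delta\exp\Big(\frac{z^2}{1-\rho}\Big),\qquad\text{where }\overline\Phi(z)=2\delta.$$

**Remark 5.** As $\delta\to0$, we have $z^2=(2+o(1))\log(1/\delta)$. Since $\varepsilon$ in Theorem 3 is arbitrary, the least inflation compatible with slack $o(u^{-1/2})$ is
$$\delta^{-\frac{1+\rho}{1-\rho}+o(1)}\quad\text{for }\rho<1,$$
and it is infinite for $\rho\ge1$. At the level of this exponent, an arbitrary class is no harder than a class with two elements.

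If any finite inflation is allowed, the least slack can be found exactly. For $1\le k\le u$, define
$$\alpha_k=\max_{0\le d\le(N-k)/2}\mathbb P\big(|T\cap[k+2d]|\ge k+d\big),$$
where $d$ ranges over integers.

**Theorem 6** (Exact slack)**.** *Let $m,u\ge1$ and $1\le k\le u$.*

*(a) Every problem of width $b$ has an $\big(\alpha_k,\binom Nu,(k-1)b/u\big)$-estimator.*

*(b) For every $\delta<\alpha_k$, some problem of width $b$ has no $(\delta,J,s)$-estimator with $J<\infty$ and $s<kb/u$.*

**Corollary 1.** *If $u>m$, then $\alpha_{u-m}=1$. If $u<m$, then $\alpha_k\le(u/m)^k$. If $k$ is fixed, $N\to\infty$ and $u/m\to\rho\in(0,1)$, then*
$$\liminf\alpha_k\ge\frac{1-\rho}{4k(1+\rho)}\,\rho^k.$$

**Remark 6.** For $u>m$, a slack of $b(1-m/u)$ is unavoidable at every confidence level. For $\rho<1$, letting first $N\to\infty$ and then $\delta\to0$, the least slack is
$$(1+o(1))\,\frac bu\,\frac{\log(1/\delta)}{\log(1/\rho)}.$$
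For fixed $\varepsilon$, Theorem 3 attains this within a constant factor, uniformly over $1/2\le\rho<1$. For small $\rho$, it loses a factor of order $\log(1/\rho)$. We have not optimized the numerical constants in Section 4.

## 6 Conclusion

The transductive excess risk can be estimated from held-out labels, for every class and every population, when those labels outnumber the test points by a constant factor. Subsampling attains the optimal inflation exponent $(m+u)/(m-u)$, and an intersection theorem gives the exact optimal slack. The guarantee breaks down at $m=u$ for every estimator.

## Appendix A: Proofs for Section 4

### A.1 A Restricted Entropy Inequality

On $\Omega_k$, let $\xi_i(A)=\mathbf 1\{i\in A\}$, and let $F^{ij}$ denote $F$ composed with the transposition of $i$ and $j$. For $F>0$, put $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$ and
$$\mathcal D_{ij}=\mathbb E\big[(F-F^{ij})(\log F-\log F^{ij})\,\xi_i(1-\xi_j)\big],\qquad \mathcal D(F)=\sum_{i<j}\mathcal D_{ij}.$$
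Equivalently, $|\Omega_k|\,\mathcal D(F)$ is the sum of $(F(A)-F(A'))(\log F(A)-\log F(A'))$ over unordered pairs with $|A\setminus A'|=1$.

**Lemma 1.** *If $\log F$ is $\lambda$-Lipschitz on $\Omega_k$, then $\operatorname{Ent}F\le\dfrac{e^{2\lambda}}{2N}\mathcal D(F)$.*

*Proof.* We use induction on $N$. The cases $k\in\{0,N\}$, which include $N=1$, are trivial. Otherwise normalize $\mathbb EF=1$, and put $p=k/N$ and $a_i=\mathbb E[F\xi_i]$. The chain rule gives
$$\operatorname{Ent}F=\mathbb E\operatorname{Ent}(F\mid\xi_i)+\mathrm{kl}(a_i\|p),$$
where $\mathrm{kl}$ is the binary relative entropy. Apply the induction hypothesis given $\xi_i$, and sum over $i$. Each pair avoids $N-2$ indices, so
$$N\operatorname{Ent}F\le\frac{e^{2\lambda}(N-2)}{2(N-1)}\mathcal D(F)+\sum_i\mathrm{kl}(a_i\|p).\tag{4}$$

Consider any of the events $\{\xi_i=1\}$, $\{\xi_i=0\}$ and $\{\xi_i\ne\xi_j\}$. A uniform set can be turned into a uniform member of that event by at most one random swap. The conditional mean of $F$ on the event therefore lies in $[e^{-\lambda},e^\lambda]$. In particular, every $\zeta$ between $a_i$ and $p$ satisfies $\zeta(1-\zeta)\ge e^{-\lambda}p(1-p)$. Taylor's formula and $\sum_ia_i=Np$ give
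$$\sum_i\mathrm{kl}(a_i\|p)\le\frac{e^\lambda}{2p(1-p)}\sum_i(a_i-p)^2=\frac{e^\lambda}{2Np(1-p)}\sum_{i<j}(a_i-a_j)^2.$$

Next, $a_i-a_j=\mathbb E[(F-F^{ij})\xi_i(1-\xi_j)]$. By Cauchy–Schwarz and the inequality $(x-y)^2\le\frac{x+y}2(x-y)(\log x-\log y)$,
$$(a_i-a_j)^2\le\tfrac12\mathcal D_{ij}\,\mathbb E\big[F\mathbf 1\{\xi_i\ne\xi_j\}\big]\le\mathcal D_{ij}\,e^\lambda p(1-p)\frac N{N-1}.$$
Hence the last sum in (4) is at most $e^{2\lambda}\mathcal D(F)/(2(N-1))$, which completes the induction. ∎

### A.2 Adding One Point

For $h$ on $\Omega_{k-1}$ and $A\in\Omega_k$, let $Dh(A)=k^{-1}\sum_{i\in A}h(A\setminus\{i\})$. Put $\tau_k=k(N-k+1)/N$.

**Lemma 2.** *Let $2\le k\le N-1$, and let $\phi=\log h$ be $\lambda$-Lipschitz on $\Omega_{k-1}$. Let $r<q<1$ and $\kappa=\lambda\max\{1,|r|\}\le1$. If*
$$\tau_k(q-r)\le e^{-9\kappa}(1-r),\tag{5}$$
*then $\|Dh\|_r\ge\|h\|_q$.*

*Proof.* For $A\in\Omega_k$, define
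$$\Lambda_A(t)=\log\Big(\frac1k\sum_{i\in A}e^{t\phi(A\setminus\{i\})}\Big),\qquad V_A=\Lambda_A''(0).$$
The $k$ values of $\phi$ in this sum lie in an interval of length $\lambda$, so $V_A\le\lambda^2/4$. For $|t|\le\max\{1,|r|\}$, the number $\Lambda_A''(t)$ is their variance under a law with density in $[e^{-\kappa},e^\kappa]$ relative to the uniform law. Thus
$$e^{-\kappa}V_A\le\Lambda_A''(t)\le e^\kappa V_A.\tag{6}$$
Let $\mathbb E_t$ be expectation on $\Omega_k$ with density proportional to $e^{\Lambda_A(t)}$. Its normalizing constant is $\mathbb Ee^{\Lambda_A(t)}=\mathbb Eh^t$. Expressions at index zero are read by continuity.

*The cost of lowering the index.* Group neighboring pairs of $\Omega_{k-1}$ by their union $A$. Since $|\Omega_k|/|\Omega_{k-1}|=(N-k+1)/k$,
$$\mathcal D(h^t)=k(N-k+1)\,\mathbb E\big[e^{\Lambda_A(t)}\,t\,(\Lambda_A'(t)-\Lambda_A'(0))\big].$$
For $t\in[r,q]$, Lemma 1 and (6) give
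$$\frac d{dt}\log\|h\|_t=\frac{\operatorname{Ent}(h^t)}{t^2\,\mathbb Eh^t}\le\tfrac12e^{3\kappa}\tau_k\,\mathbb E_tV.$$
The range of $\phi$ has length at most $\lambda\min\{k-1,N-k+1\}\le2\lambda\tau_k$. The density of $\mathbb E_t$ with respect to $\mathbb E_r$ is therefore at most
$$e^{2\lambda\tau_k(q-r)}\le e^{2\lambda(1-r)}\le e^{4\kappa}.$$
Integrating over $[r,q]$ and using (5), we obtain
$$\log\|h\|_q-\log\|h\|_r\le\tfrac12e^{-2\kappa}(1-r)\,\mathbb E_rV.\tag{7}$$

*The gain from averaging.* By (6),
$$\log Dh(A)-\frac{\Lambda_A(r)}r=\int_0^1\big(\Lambda_A'(t)-\Lambda_A'(rt)\big)\,dt\ \ge\ G_A:=\tfrac12e^{-\kappa}(1-r)V_A.$$
Consequently,
$$\log\|Dh\|_r-\log\|h\|_r\ge r^{-1}\log\mathbb E_re^{rG}.$$
If $r\ge0$, the right side is at least $\mathbb E_rG$ by Jensen's inequality. If $r<0$, then $Y=|r|G$ satisfies $0\le Y\le|r|(1+|r|)\lambda^2/8\le\kappa$, and so
$$-\log\mathbb E_re^{-Y}\ge\mathbb E_r(1-e^{-Y})\ge e^{-\kappa}\mathbb E_rY.$$
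In both cases the gain is at least $e^{-\kappa}\mathbb E_rG$, which is the right side of (7). ∎

### A.3 Proof of Theorem 1

Put $\lambda=\varepsilon/40$. For $u\le k\le m$, let $h_k(A)$ be the average of $h$ over the $u$-subsets of $A\in\Omega_k$, and let
$$q_k=1-\Big(\frac k{N-k}\Big)^{1-\varepsilon}.$$
Then $h_u=h$, $h_m=Kh$, $q_u=1-\varrho$ and $q_m=1-1/\varrho$. For $u<k\le m$, we have $h_k=Dh_{k-1}$. It suffices to check that Lemma 2 applies at each such step with $(q,r)=(q_{k-1},q_k)$.

First we bound the Lipschitz constant of $\log h_k$. Let $A'$ arise from $A\in\Omega_k$ by replacing $i$ with $j$, and let $U$ be a uniform $u$-subset of $A$. The swap coupling from Lemma 1 gives $\mathbb E[h(U)\mid i\in U]\le e^\lambda h_k(A)$. Therefore
$$h_k(A')-h_k(A)\le(e^\lambda-1)\frac uk\,\mathbb E[h(U)\mid i\in U]\le\lambda e^{2\lambda}\frac uk\,h_k(A),$$
so $\log h_k$ is $(\lambda e^{2\lambda}u/k)$-Lipschitz.

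Now fix $u<k\le m$. If $q_k<-1$, then $|q_k|\le k/(N-k)-1\le(k-1)/u$. Hence $\max\{1,|q_k|\}\le(k-1)/u$ in all cases, and the parameter of Lemma 2 satisfies $\kappa\le\lambda e^{2\lambda}\le\varepsilon/36$.

Finally, put
$$\sigma=1-\frac1{\tau_k}=\frac{(k-1)(N-k)}{k(N-k+1)}\ge\frac14.$$
Then $1-q_{k-1}=\sigma^{1-\varepsilon}(1-q_k)$. Using $\sigma^{-\varepsilon}-1\ge\varepsilon(1-\sigma)$, we get
$$\frac{\tau_k(q_{k-1}-q_k)}{1-q_k}=\frac{1-\sigma^{1-\varepsilon}}{1-\sigma}\le1-\varepsilon\sigma\le e^{-\varepsilon/4}\le e^{-9\kappa}.$$
This is (5). ∎

### A.4 Proofs of Theorems 2 and 3

Each $T_j$ is uniform in $\Omega_u$, so the second inequality of Theorem 2 is a union bound.

For the first, put $\beta=\delta/3$ and $t_0=\min\{t:\mathbb P(g(T)>t)\le\beta\}$. Then $\mathbb P(g(T)\ge t_0)>\beta$. The function
$$h=\exp\Big(-\frac{\varepsilon\,(t_0-g)_+}{40c}\Big)$$
satisfies the hypothesis of Theorem 1, and $\mathbb Eh^{1-\varrho}\ge\beta$. With $a=1/\varrho-1$, that theorem gives $\mathbb E(Kh)^{-a}\le\beta^{-1/\varrho}$.

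By concavity of $\tanh$ on $[0,\infty)$,
$$\frac{1-\varrho}{1+\varrho}=\tanh\Big(\frac{1-\varepsilon}2\log\frac mu\Big)\ge(1-\varepsilon)\frac{m-u}{m+u}=\frac1\gamma.$$
Thus $\gamma a-1/\varrho\ge1$. Since $2/M=\beta^\gamma$, Markov's inequality yields
$$\mathbb P\big(Kh(S)\le2/M\big)\le\beta^{\gamma a-1/\varrho}\le\beta.$$

Let $p(S)=\mathbb P(g(T_1)\ge t_0-s\mid S)$. We have $h\le1$ everywhere and $h\le1/M$ where $g<t_0-s$. Hence $Kh(S)\le p(S)+1/M$, and $p(S)\ge1/M$ outside an event of probability $\beta$. For such $S$,
$$\mathbb P(\widehat g<t_0\mid S)\le e^{-J/M}\le\beta.$$
Therefore $\mathbb P(\widehat g<t_0)\le2\beta$. Together with $\mathbb P(g(T)>t_0)\le\beta$, this proves Theorem 2.

For Theorem 3(a), the map $A\mapsto\mathcal E_A(\mathbf w_0)$ is a supremum of $(b/u)$-Lipschitz functions on $\Omega_u$, so it is $(b/u)$-Lipschitz. Likewise, the function in (b) is $(4B/u)$-Lipschitz. Both parts follow from Theorem 2. ∎

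### A.5 Proof of Theorem 4

The second inequality is again a union bound. For the first, let $T'$ be a uniform $v$-subset of $T$, drawn independently of the subsamples given $S$. Given $S\cup T'$, the pair $(S,T')$ is a uniform split. Theorem 3 therefore gives
$$\mathbb P\big(\mathcal E_{T'}(\mathbf w_0)>\widehat{\mathcal E}\big)\le\delta/56.\tag{8}$$

Condition on $S$ and $\widehat{\mathcal E}$, and suppose $\mathcal E_u>\widehat{\mathcal E}+b/v$. Some $f=\ell(\mathbf w_0;\cdot)-\ell(\mathbf w;\cdot)$ then has test mean $\bar f>\widehat{\mathcal E}+b/v$. Put $X=\sum_{i\in T'}(f(\mathbf z_i)-\bar f)$. The event in (8) occurs whenever $X\ge-b$, so it suffices to show $\mathbb P(X\ge-b)\ge1/56$.

Let $\sigma^2=\mathbb EX^2$. If $\sigma\le b$, Cantelli's inequality gives probability at least $1/2$. Otherwise, put $n=\min\{v,u-v\}$ and let $V$ be the variance of $f$ on $T$. Up to sign, $X$ is a centered sum of $n$ draws without replacement, and $\sigma^2=nV(u-n)/(u-1)\ge nV/2$.

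Sampling with replacement can only increase the expectation of a convex function of the sum [Hoeffding, 1963, Theorem 4]. Hence
$$\mathbb EX^4\le3(nV)^2+b^2nV\le14\sigma^4.$$
Hölder's inequality gives $\mathbb E|X|\ge\sigma/\sqrt{14}$. Also $\mathbb E|X|=2\mathbb EX_+\le2\sigma\sqrt{\mathbb P(X>0)}$. Thus $\mathbb P(X>0)\ge1/56$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5

Put $\omega=\sqrt{m/(uN)}$, so that $s=o(\omega)$. Let $\omega X$ and $\omega Y$ be the label means on $T$ and $S$, respectively. Then $\mathcal E_u=\omega X_+$.

Fix the inputs. For $\mu\ge0$, let $\mathbb P_\mu$ arrange, in uniformly random order, a fixed multiset of labels with mean $(\mu+o(1))\omega$. Conditions (1) and (2) hold under $\mathbb P_\mu$ by averaging. Under this law,
$$uX+mY=N(\mu+o(1)),$$
and $X$ and $Y$ converge in distribution to normal laws with mean $\mu$ and variances $1$ and $\rho^2$.

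Given $Y$, the law of the observed data does not depend on $\mu$. By the local limit theorem for the hypergeometric distribution, uniformly over bounded attainable $y$,
$$\frac{\mathbb P_0(Y=y)}{\mathbb P_\mu(Y=y)}=(1+o(1))\exp\Big(\frac{\mu^2-2\mu y}{2\rho^2}\Big).\tag{9}$$

Since $\delta<1/4$, we have $z>0$. Fix $\mu>0$, $z'>z$ and $0<t<\mu+z$, and let
$$H=\{\mu-\rho z'\le Y\le\mu-\rho z\}.$$
Under $\mathbb P_\mu$, this event has probability tending to $2\delta-\overline\Phi(z')$, and on it $X\ge\mu+z-o(1)>t$. By (1),
$$\mathbb P_\mu\big(H\cap\{\widehat{\mathcal E}>t\omega\}\big)\ge\delta-\overline\Phi(z')-o(1).$$
On $H$, the ratio in (9) is at least $(1+o(1))\exp(-\mu^2/(2\rho^2)+\mu z/\rho)$. On the other hand, (2) gives
$$\mathbb P_0(\widehat{\mathcal E}>t\omega)\le J\,\mathbb P_0(\mathcal E_u>t\omega-s)\le Je^{-t^2/2}+o(1).$$
Combine these estimates and take limits. Letting $z'\to\infty$ and $t\uparrow\mu+z$, we obtain
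$$J\ge\delta\exp\Big(\frac{(\mu+z)^2}2-\frac{\mu^2}{2\rho^2}+\frac{\mu z}\rho\Big)\quad\text{for every }\mu>0.$$
If $\rho\ge1$, the right side is unbounded in $\mu$, a contradiction. If $\rho<1$, the choice $\mu=\rho z/(1-\rho)$ makes the exponent $z^2/(1-\rho)$. ∎

### B.2 Proof of Theorem 6

We use the complete intersection theorem [Ahlswede and Khachatrian, 1997] in the following form: if any two members of a family in $\Omega_u$ share at least $k$ elements, then the family has measure at most $\alpha_k$.

(a) Write $g(A)=\mathcal E_A(\mathbf w_0)$ for $A\in\Omega_u$. Let $g_S(A)$ be the infimum of this quantity over all choices of the labels outside $S$. It is observable, and
$$g(A)-\frac bu|A\cap T|\le g_S(A)\le g(A).$$
Put $s=(k-1)b/u$ and $\widehat{\mathcal E}=\max_{A\in\Omega_u}g_S(A)+s$. If $\widehat{\mathcal E}>t+s$ for some split, then $g(A)>t$ for some $A$. In that case $\binom Nu\mathbb P(\mathcal E_u>t)\ge1$, which proves (2).

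Call a test set bad if $\mathcal E_u>\widehat{\mathcal E}$ for the corresponding split. If $A$ and $A'$ are both bad, then
$$g(A)>g(A')+\frac bu\big(k-1-|A\cap A'|\big),$$
and the same holds with $A$ and $A'$ exchanged. Adding the two inequalities gives $|A\cap A'|\ge k$. The bad sets therefore have measure at most $\alpha_k$, which proves (1).

(b) By scaling, take $b=1$. Let $d$ attain the maximum defining $\alpha_k$. Let inputs and labels lie in a large finite field $\mathbb F$, and fix distinct inputs. Set $\ell(\mathbf w_0;\cdot)=0$. For each polynomial $P$ of degree less than $d$, include a hypothesis with loss
$$\frac du-\mathbf 1\{P(\mathbf x)=y\}.$$
When $d=0$, the only polynomial is $P=0$. This problem has width $1$, and
$$u\,\mathcal E_u=\Big(\max_P\big|\{i\in T:P(\mathbf x_i)=y_i\}\big|-d\Big)_+.$$

Suppose a $(\delta,J,s)$-estimator exists with $J<\infty$ and $s<k/u$. First draw all labels independently and uniformly. Any given $d+1$ points lie on a common polynomial of the class with probability $1/|\mathbb F|$. With probability at least $1-2^N/|\mathbb F|$, the population therefore has $\mathcal E_u=0$ for every split. On such a population, (2) forces $\widehat{\mathcal E}\le s$ almost surely for every split. Thus, for each fixed $S$, independent uniform labels on $S$ lead to $\widehat{\mathcal E}\le s$ with probability at least $1-2^N/|\mathbb F|$.

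Now draw $P$ uniformly, set $y_i=P(\mathbf x_i)$ for $i\in[k+2d]$, and keep the other labels independent and uniform. With probability $\alpha_k$, the split satisfies $|T\cap[k+2d]|\ge k+d$. For each such split, $\mathcal E_u\ge k/u>s$. Also, $S$ contains at most $d$ points of $[k+2d]$, so by interpolation its labels are still independent and uniform. Averaging (1) over these populations gives
$$\delta\ge\alpha_k\big(1-2^N/|\mathbb F|\big).$$
This contradicts $\delta<\alpha_k$ when $\mathbb F$ is large enough. ∎

### B.3 Proof of Corollary 1

If $u>m$, take $k=u-m$ and $d=m$. Then $k+2d=N$ and $k+d=u$, so $\alpha_k=1$.

For $u<m$, consider the walk $W_n=2|T\cap[n]|-n$. The event defining $\alpha_k$ is $W_{k+2d}\ge k$. By the reflection principle, exactly $\binom N{u-k}$ test sets give a walk that reaches $k$. Hence
$$\alpha_k\le\binom N{u-k}\Big/\binom Nu\le(u/m)^k.$$

As $N\to\infty$, any fixed number of steps of $W$ become independent, with mean $-\theta$, where $\theta=(1-\rho)/(1+\rho)$. Let $W'$ be the walk with independent $\pm1$ steps of mean $+\theta$. Comparing path probabilities gives
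$$\lim\mathbb P(W_n=k)=\rho^k\,\mathbb P(W'_n=k).$$
The mean time for $W'$ to reach $k$ is $k/\theta$, so it does so by time $2k/\theta$ with probability at least $1/2$. Some $n\le2k/\theta$ therefore has $\mathbb P(W'_n=k)\ge\theta/(4k)$. This $n$ has the form $k+2d$, which proves the lower bound. ∎
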